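# Hamiltonian control can synchronize Kuramoto oscillators with higher-order interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamiltonian control theory provides an explicit feedback meant to desynchronize Kuramoto oscillators with pairwise and three-body interactions. We ask whether this feedback, truncated at leading order as it is in practice, can create synchronization where the uncontrolled system has none. We prove that it can. Consider $N$ controlled, all-to-all coupled oscillators with independent uniform frequencies, and fix the ratio of the coupling strengths in the window $1<K_1/K_2<(10+\sqrt2)/8$. With probability tending to one as $N\to\infty$, a coupling of order $(\log N)^{-1/2}$ suffices for an open set of initial conditions to keep all but $o(N)$ oscillators locked in two clusters forever. This order is optimal, and at such couplings the uncontrolled system locks only $o(N)$ oscillators. The result extends to pinning control, with a rescaled window. We also give hypergraphs of every size $N\ge3$ on which, for $0<NK_1\le K_2$, one sufficiently close pair of frequencies produces a stable locked state with order parameter above $1-3/N$.

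## I. Introduction

Coupled oscillators tend to adopt a common rhythm once their interaction outweighs the spread of their frequencies, and the Kuramoto model [1] is the standard description of this transition. When the common rhythm is harmful, as in epileptic seizures, one looks for a feedback that removes it.

One such feedback starts from the embedding of the Kuramoto model in a Hamiltonian system [2]. Hamiltonian control theory [3,4] gives a series which, added to the Hamiltonian, conjugates the dynamics to that of uncoupled oscillators. Gjata *et al.* [5] used its first term as a desynchronizing control, and Asllani *et al.* [6] derived a simplified pinning version. Moriamé, Lucas and Carletti [7] extended the construction to the higher-order Kuramoto model (HOKM). In their simulations, the control built from both orders of interaction and applied to all nodes desynchronized the system at every coupling tested.

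Some numerical observations call for caution. The cost of the control has very large outliers, which Ref. [7] tentatively attributes to the sampled frequencies. For the simplified pairwise control, Ref. [8] found that a strong signal injected in many hubs loses efficiency, and suggested that it may then induce synchronization. Ref. [9] found regimes where that control lowers the order parameter but leaves the frequencies synchronized. To our knowledge, no work has asked whether the control of Ref. [7] is harmless *below* the synchronization threshold, where its perturbative derivation seems safest.

In this paper we show that it is not. For random frequencies and a window of coupling ratios, it lowers the threshold for the existence of a stable locked population from order $1$ to order $(\log N)^{-1/2}$. The cause is the small denominators in the control. Nearly resonant pairs and triples contain a vanishing fraction of the oscillators, but together they can exert a force of order $K_2^2\log N$ on all the others.

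Section II recalls the model and Sec. III rewrites the control as a sum over resonances. The results are stated in Sec. IV and discussed in Sec. V. The proofs are in the appendices.

## II. The controlled higher-order Kuramoto model

We attach to each link $\{i,j\}$ of a hypergraph one *mode* $k=\pm(e_i-e_j)$, with weight $c_k=K_1/N$. We attach to each triangle three modes $k=\pm(e_j+e_l-2e_i)$, one for each choice of $i$, with weight $c_k=K_2/N^2$. We write $i\in k$ when $k_i\ne0$. The controlled HOKM of Ref. [7] is

$$\dot\theta=\omega+v(\theta)+h(\theta),\qquad v(\theta)=-\sum_k c_k\,k\sin(k\cdot\theta),\tag{1}$$

where $h$ is the control. For all-to-all coupling,

$$v_i=\frac{K_1}{N}\sum_j\sin(\theta_j-\theta_i)+\frac{K_2}{N^2}\sum_{j,l}\big[\sin(\theta_j+\theta_l-2\theta_i)+\sin(2\theta_j-\theta_l-\theta_i)\big],$$

with $i,j,l$ distinct. In all cases $|v_i|\le\bar K:=K_1+2K_2$.

We assume $k\cdot\omega\neq0$ for every mode and choose the sign of $k$ so that $k\cdot\omega>0$. A set of oscillators is *locked* along a trajectory if the differences of their phases, lifted to $\mathbb R$, stay bounded for $t\ge0$. The order parameter of the first $M$ nodes is $R_M=|M^{-1}\sum_{j\le M}e^{\iota\theta_j}|$, where $\iota=\sqrt{-1}$.

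## III. Hamiltonian control theory

### A. The control as a sum over resonances

Let $H_0+V$ be the embedding Hamiltonian and $\Gamma$ the pseudo-inverse of $\{H_0,\cdot\}$. The control of Ref. [7] is $h=-\frac12\partial_I\{\Gamma V,V\}$, evaluated where all actions equal $1/2$. Define the *amplitude* of a mode and an auxiliary field by

$$a_k=\frac{c_k}{k\cdot\omega}>0,\qquad w(\theta)=\sum_k a_k\,k\cos(k\cdot\theta).$$

Then (Appendix A)

$$h=\tfrac12(Dw\,v-Dv\,w)=-\tfrac12\sum_k a_k\big[(k\cdot v)\sin(k\cdot\theta)\,k+\cos(k\cdot\theta)\,Dv\,k\big].\tag{2}$$

The pinning control $h^{(M)}$ is obtained by keeping, in both $v$ and $w$, only the modes contained in $\{1,\dots,M\}$. The pairwise control keeps only the links.

### B. The role of mixed orders

Split $v=v^{(1)}+v^{(2)}$ and $w=w^{(1)}+w^{(2)}$ into pairwise and three-body parts.

**Proposition 1.** *On every hypergraph, $\operatorname{div}h=2\,(v^{(2)}\cdot w^{(1)}-v^{(1)}\cdot w^{(2)})$.*

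A control built from one order of interaction therefore preserves volume, and has no sink of its own. This obstruction disappears when both orders are used.

## IV. Results

### A. Synchronization by one resonant pair

We begin with a deterministic example.

**Theorem 2.** *Let $N\ge3$, and let the hypergraph consist of the triangles $\{1,2,j\}$, $3\le j\le N$, and their links. Control all nodes and assume $0<NK_1\le K_2$. Fix $\omega_2,\dots,\omega_N$ with $\omega_j\ne\omega_2$ for $j\ge3$. If $\omega_1-\omega_2>0$ is small enough, then (1) has a phase-locked state with $R_N>1-3/N$ that is exponentially stable modulo rotations.*

The couplings may be arbitrarily weak and the frequencies $\omega_2,\dots,\omega_N$ arbitrarily spread. For $N=3$ the hypergraph is the all-to-all one.

### B. Synchronizing the all-to-all system

No tuning of the frequencies is needed in a large population. From now on the coupling is all-to-all and the $\omega_i$ are independent and uniform on $[0,1]$, as in Ref. [7]. We apply $h^{(M)}$ with $M\le N$ and set

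$$\kappa=\frac{NK_1}{MK_2},\qquad J=\Big(\frac{M^2K_2}{N^2}\Big)^2\log M .$$

We also define

$$u_0=\cos\frac\pi8,\qquad \kappa_*=1+\frac{u_0^2}{2}=\frac{10+\sqrt2}{8}\approx1.427,\qquad r_\kappa=\frac{u_0-\sqrt{u_0^2-2(\kappa-1)}}{2}.$$

As $\kappa$ increases from $1$ to $\kappa_*$, $r_\kappa$ increases from $0$ to $u_0/2\approx0.46$.

**Theorem 3.** *Fix $\kappa\in(1,\kappa_*)$ and $\varepsilon>0$. There is $J_0$ such that the following holds with probability tending to one as $M\to\infty$. There are a set $\mathcal L$ of $(1-o(1))M$ controlled nodes, signs $s_i=\pm1$, and a nonempty open set $\mathcal U\subset\mathbb T^M$ with the property below.*

*Suppose that $N,K_1,K_2$ give this value of $\kappa$ and that $J\ge J_0(1+\bar K)$. If the controlled phases start in $\mathcal U$, they stay in $\mathcal U$, and for a continuous function $\psi$,*

$$\max_{i\in\mathcal L}\big|\theta_i(t)-\psi(t)-s_i\arccos r_\kappa\big|\le\varepsilon,\qquad |R_M(t)-r_\kappa|\le\varepsilon\qquad\text{for all }t\ge0 .$$

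*In particular, $\mathcal L$ is locked.*

The next result shows that $J$ is the right parameter.

**Theorem 4.** *Fix $\kappa>0$. There is $C$ such that, with probability tending to one as $M\to\infty$, every locked set of controlled nodes along every trajectory has at most $(2\bar K+CJ+o(1))M$ elements. Without control, the same bound holds with the term $CJ$ removed.*

Take $M=N$ and fix $K_1/K_2\in(1,\kappa_*)$. For large $N$, almost all oscillators can lock when $K_2\ge C/\sqrt{\log N}$, while fewer than half can lock when $K_2\le c/\sqrt{\log N}$. Without control, locking half of them requires $\bar K\ge\frac14-o(1)$.

### C. Dependence on the number of controllers

Since $\kappa$ depends on $M/N$, every ratio $0<K_1/K_2<\kappa_*$ has a range of pinning fractions to which Theorem 3 applies. For instance, let $K_1=K_2>0$ be fixed and arbitrarily small. Controlling a fixed fraction of the nodes strictly between $1/\kappa_*\approx0.701$ and $1$ then allows almost all controlled nodes to lock when $N$ is large.

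### D. Outline of the proof

Place most oscillators in two equal clusters at $\pm\beta$. A pair or triple of large amplitude evolves quickly in their field and can settle at a stable equilibrium. From there it acts on every other node through the last term of (2). Each dyadic range of amplitudes between $1$ and $M$ contributes equally to this force, which gives the factor $\log M$. Appendix C finds an angle $\beta$ at which the force holds the clusters in place.

The remaining modes also have total size $\log M$, so we need cancellations among them that hold at every node and for all time. Appendices D and E obtain these in an $\ell^p$ norm, with $p$ a small multiple of $\log M$. This norm controls the maximum up to a constant, while the relevant operators have norm only a small multiple of $\log M$. Appendix F builds the invariant set.

## V. Discussions and conclusions

We have shown that the truncated Hamiltonian control can lock oscillators that could not lock on their own. Being quadratic in the coupling does not make it small: with random frequencies its effective size is $K_2^2\log N$. The locked states of Theorem 3 have $R_M$ below $1/2$ for small $\varepsilon$, so the criterion $R>0.8$ used in Ref. [7] would not detect them. Proposition 1 also gives a reason other than cost to prefer the pairwise control when it suffices.

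Our results do not contradict the simulations of Ref. [7], which used at most $100$ nodes. Theorem 3 is asymptotic, and we have not estimated the size from which it applies. It provides an open invariant set, but does not say how likely a random initial condition is to enter it. We also do not claim that the window of $\kappa$ is maximal. Clusters of unequal sizes and other frequency distributions are natural cases to study next.

## Appendix A: Derivation of the control term

The perturbation in Ref. [7] satisfies $V=(I-\frac12)\cdot v+O(|I-\frac12|^2)$. Since $(\omega\cdot\nabla)w=v$, we have $\Gamma V=(I-\frac12)\cdot w+O(|I-\frac12|^2)$. With $\{f,g\}=\partial_If\cdot\partial_\theta g-\partial_\theta f\cdot\partial_Ig$, the linear part of $\{\Gamma V,V\}$ is $(I-\frac12)\cdot(Dv\,w-Dw\,v)$. This gives (2).

*Proof of Proposition 1.* By (2), $2\operatorname{div}h=v\cdot\nabla\operatorname{div}w-w\cdot\nabla\operatorname{div}v$. The operator $\nabla\operatorname{div}$ multiplies the term of mode $k$ by $-|k|^2$, which is $-2$ for links and $-6$ for triangles. Terms of equal order cancel, and the others give the formula. ∎

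**Mean-field form.** For all-to-all coupling, $h^{(M)}$ is $(M^2K_2/N^2)^2$ times the control of an $M$-node system with weights $c_k=\kappa/M$ and $c_k=1/M^2$. In the rest of this appendix and in Appendices C–F, the symbols $v,h,c_k,a_k$ refer to this normalized system.

Let $Z=(Z_1,Z_2)$, where $Z_n=M^{-1}\sum_{j\le M}e^{\iota n\theta_j}$, and put

$$f(\vartheta)=\operatorname{Im}\big[(\kappa Z_1+Z_2\bar Z_1)e^{-\iota\vartheta}+Z_1^2e^{-2\iota\vartheta}\big],$$

$$q(\vartheta,\theta')=\operatorname{Re}\big[(\kappa e^{\iota\theta'}+2\bar Z_1e^{2\iota\theta'}-Z_2e^{-\iota\theta'})e^{-\iota\vartheta}+2Z_1e^{\iota(\theta'-2\vartheta)}\big].$$

Only terms with repeated indices distinguish $v_i$ from $f(\theta_i)$. Hence

$$v_i=f(\theta_i)+O(M^{-1}),\qquad \partial_jv_i=\delta_{ij}\big(f'(\theta_i)+O(M^{-1})\big)+M^{-1}q(\theta_i,\theta_j)+O(M^{-2}).$$

Substituting in (2),

$$h_i=\sum_{k\ni i}a_k\big[P_{k,i}+O(M^{-1})\big]+\frac1M\sum_ka_k\big[Q_k(\theta_i)+O(M^{-1})\big],\tag{A1}$$

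where

$$P_{k,i}=-\frac{k_i}{2}\Big[\sin(k\cdot\theta)\sum_jk_jf(\theta_j)+\cos(k\cdot\theta)f'(\theta_i)\Big],\qquad Q_k(\vartheta)=-\frac12\cos(k\cdot\theta)\sum_jk_j\,q(\vartheta,\theta_j).$$

Both are odd in $k$, so the terms of (A1) are unchanged if $k$ and $a_k$ change sign together. For $k=e_i-e_j$ we write $P_{k,i}=P(\theta_i,\theta_j;Z)$.

## Appendix B: One resonant pair

*Proof of Theorem 2.* Let $k=e_1-e_2$. The matrix $Dv$ is symmetric, so $Dv\,k=\nabla(k\cdot v)$. The term of mode $k$ in (2) is therefore

$$\tfrac12a_k\cos^2(k\cdot\theta)\,\nabla\Phi,\qquad \Phi=-\frac{k\cdot v}{\cos(k\cdot\theta)}.$$

As $\omega_1\downarrow\omega_2$, $a_k\to\infty$ and all other amplitudes stay bounded. The vector field (1), divided by $a_k$, thus converges in $C^1$ to $\frac12\cos^2(k\cdot\theta)\nabla\Phi$. Hyperbolic sinks persist, so it suffices to find a nondegenerate local maximum of $\Phi$, modulo rotations, with $R_N>1-3/N$.

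Use coordinates in which $\theta_1=-\theta_2=\pi/2+t$. Put $c_1=K_1/N$ and $c_2=K_2/N^2\ge c_1$. Then

$$\Phi=\frac{2c_1\sin2t+b(t)\sum_{j\ge3}\cos\theta_j}{\cos2t},\qquad b(t)=6c_2\cos3t-2c_1\cos t .$$

On the line $\theta_3=\dots=\theta_N=0$ we have $\Phi\le0$ at $t=\pm\pi/6$ and $\Phi\ge4c_1$ at $t=0$. The maximum over $|t|\le\pi/6$ is therefore attained at an interior point $t_*$, where

$$\partial_t^2\Phi=-(N-2)\,\frac{30c_2\cos3t_*+6c_1\cos t_*}{\cos2t_*}<0 .$$

Since $2c_1\tan2t_*<4c_1\le\Phi$, we have $b(t_*)>0$. Hence the first derivatives in the $\theta_j$ vanish, and the Hessian is diagonal and negative. At this point $R_N=(N-2-2\sin t_*)/N>1-3/N$. ∎

## Appendix C: The two-cluster state

### 1. Equilibria of resonant pairs and triples

Two equal clusters at $\pm\beta$, with $0<\beta<\pi/2$, have $Z=Z(\beta):=(\cos\beta,\cos2\beta)$. Put

$$r=\cos\beta,\qquad u=r+\frac{\kappa-1}{2r}.$$

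Then $f=-2r^2\varphi$, with $\varphi(\vartheta)=\sin\vartheta\,(u+\cos\vartheta)$.

Let $n=1$ for a pair and $n=2$ for a triple. Place each node $i\in k$ at $\alpha\operatorname{sgn}k_i$, and set $x=-\cos\alpha$. Then $k\cdot\theta=2n\alpha$ and $P_{k,i}=r^2k_i\Delta_n(x,u)$, where

$$\Delta_1=1-ux(3-2x^2),\qquad \Delta_2=(2x^2-1-ux)\,T(x)-16x(1-x^2)(2x^2-1)(u-x),$$

and $T(x)=8x^4-8x^2+1=\cos4\alpha$. At fixed $Z$, the Jacobian of $(P_{k,i})_{i\in k}$ in the phases of $k$ is

$$-\tfrac12\cos(2n\alpha)\big[2nf(\alpha)\,kk^{\mathsf T}+f''(\alpha)\operatorname{diag}|k_i|\big].\tag{C1}$$

Multiply the bracket on both sides by $\operatorname{diag}|k_i|^{-1/2}$. The resulting eigenvalues are $f''(\alpha)$ and $f''(\alpha)+4n^2f(\alpha)$. After division by $-2r^2\sin\alpha$, the first is $4x-u$. The second is $3u$ for $n=1$ and $15u-12x$ for $n=2$.

Call a root $x\in(0,1)$ of $\Delta_n$ *admissible* if $u/4<x<5u/4$ and $\cos2n\alpha\ne0$. For such a root, choose the sign of $\alpha$ so that $\sin\alpha\cos2n\alpha<0$. Then (C1) is negative definite. Moreover,

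$$q(\vartheta,\alpha)-q(\vartheta,-\alpha)=8r\sin\alpha\sin\vartheta\,(\cos\vartheta+u/2-x),$$

so the mode exerts the force

$$Q_k(\vartheta)=4rb\sin\vartheta\,(\cos\vartheta+u/2-x),\qquad b=n|\sin\alpha\cos2n\alpha|>0.\tag{C2}$$

*Pairs.* At $x=u_0/4,\ u_0/2,\ u_0,\ 1$, the cubic $\Delta_1(x,u_0)$ has signs $+,-,-,+$. It therefore has simple admissible roots $x_-\in(u_0/4,u_0/2)$ and $x_+\in(u_0,1)$. They continue smoothly to $u$ near $u_0$. We call their weights $b_\pm$.

*Triples.* We have $T(u_0)=0$, $T'(u_0)>0$ and $\partial_x\Delta_2=(15u-12x)T(x)$. At $(x,u)=(u_0,u_0)$ this gives

$$\Delta_2=\partial_x\Delta_2=0,\qquad \partial_x^2\Delta_2>0,\qquad \partial_u\Delta_2<0.$$

Hence $x_2=u_0-t$ is a root when $u=u(t)=u_0+ct^2+O(t^3)$, where $u(t)$ is smooth and $c>0$. This root is admissible for small $t>0$. Its weight is smooth in $t\ge0$, with $b_2=b't+O(t^2)$ and $b'>0$.

### 2. Balance of the clusters

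Lemma 7 will show that pairs and triples have total amplitudes in the ratio $\kappa:\frac12$. We place a fraction $\lambda$ of the pairs at $x_+$, the other pairs at $x_-$, and the triples at $x_2$. Let $\bar x$ be the mean of $x_+,x_-,x_2$ with weights $\kappa\lambda b_+$, $\kappa(1-\lambda)b_-$, $b_2/2$, and let $B$ be the sum of these weights. By (C2), the total force is

$$F(\vartheta;\beta)=4rB\sin\vartheta\,(\cos\vartheta+u/2-\bar x).$$

**Lemma 5.** *Let $1<\kappa<\kappa_*$. There are $\lambda\in(0,1)$ and $\beta_*\in(\pi/3,\pi/2)$, with $\cos\beta_*$ arbitrarily close to $r_\kappa$ and $u_0<u<1$, such that the three roots are admissible and smooth near $\beta_*$, and*

$$F(\beta_*;\beta_*)=0,\qquad \frac{d}{d\beta}F(\beta;\beta)\Big|_{\beta_*}<0 .$$

*Proof.* At $r=r_\kappa<u_0/2$ we have $u=u_0$ and $du/dr=2-u/r<0$. So $u=u(t)$ determines $r=r(t)$ near $r_\kappa$.

The equation $F(\beta;\beta)=0$ reads $g:=r+u/2-\bar x=0$. At $t=0$, $\bar x$ increases from $x_-$ to $x_+$ with positive derivative in $\lambda$. Also $r_\kappa+u_0/2\in(u_0/2,u_0)\subset(x_-,x_+)$. The implicit function theorem gives a solution $\lambda(t)\in(0,1)$ for small $t\ge0$.

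At $t=0$ and $\lambda=\lambda(0)$,

$$\partial_t\bar x=\frac{b'(u_0-\bar x)}{2B}>0 .$$

Thus $\partial_u\bar x=\partial_t\bar x/u'(t)\to+\infty$ as $t\downarrow0$. With $\lambda$ held at $\lambda(t)$, it follows that

$$\frac{dg}{dr}=1+\frac{du}{dr}\Big(\frac12-\partial_u\bar x\Big)>0$$

for small $t>0$. Finally, $\frac d{d\beta}F(\beta;\beta)=-4rB\sin^2\beta\,\frac{dg}{dr}$ where $g=0$. ∎

We fix these values of $\lambda$ and $\beta_*$.

### 3. Oscillators with extreme frequencies

An oscillator at distance $M^{-\gamma}$ from an end of $[0,1]$ feels an extra force of order $\gamma\log M$, because its pairwise denominators are not balanced in sign. Its phase has to be displaced accordingly.

**Lemma 6.** *Let $\mathcal I=[\pi/4,\pi/2]$. There is a Lipschitz function $y:[0,1]\to \mathcal I$ with $y(0)=\beta_*$ such that*

$$G(\vartheta,\beta,\gamma):=F(\vartheta;\beta)+\kappa\int_0^\gamma P\big(\vartheta,y(\gamma');Z(\beta)\big)\,d\gamma'$$

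*satisfies $G=0$ and $\partial_\vartheta G\le-c<0$ at every point $(y(\gamma),\beta_*,\gamma)$.*

*Proof.* At $\beta_*$ we have $F=4rB\sin\vartheta(\cos\vartheta-r)$, which vanishes at $\beta_*$ and has strictly negative derivative on $\mathcal I$. Also

$$P=r^2\cos(\vartheta-\theta')\big[\tan(\vartheta-\theta')\,(\varphi(\vartheta)-\varphi(\theta'))+\varphi'(\vartheta)\big],$$

$$\partial_\vartheta P=r^2\cos(\vartheta-\theta')\big[\varphi(\vartheta)-\varphi(\theta')+\varphi''(\vartheta)\big].$$

Since $0.9<u<1$, on $\mathcal I$ we have $0.9\le\varphi\le1.3$ and $\varphi''<-0.6$. At the ends, $\varphi'(\pi/4)>0.6$ and $\varphi'(\pi/2)=-1$. For $\theta'\in\mathcal I$, the function $P(\cdot,\theta')$ is therefore decreasing on $\mathcal I$, positive at $\pi/4$ and negative at $\pi/2$.

So for every continuous $y:[0,1]\to\mathcal I$, the function $G(\cdot,\beta_*,\gamma)$ has derivative at most $-c$ on $\mathcal I$ and a unique zero $\tilde y(\gamma)$ there. This zero is Lipschitz in $\gamma$, and $|\tilde y_1-\tilde y_2|(\gamma)\le C\int_0^\gamma|y_1-y_2|$. Picard iteration gives a fixed point. ∎

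## Appendix D: Counting the resonances

Put $L=\log M$ and $\Lambda=L^{10}$. We use the following terms.

- A mode is *weak* if $a_k\le1/\Lambda$.
- The *core* $\mathcal C$ consists of the nodes at which the non-weak modes have total amplitude at most $\sqrt L$.
- A mode $k$ is a *driver* if $a_k\ge\Lambda$ and the other non-weak modes meeting $k$ have total amplitude at most $\sqrt L$.

Drivers are disjoint from each other and from the core. Below, $\eta\in(0,1)$ is fixed and "whp" means with probability tending to one. Constants $c,C$ never depend on $M$ or $\eta$.

**Lemma 7.** *For every fixed $\kappa>0$, the following hold whp.*

(a) *At every node, the weak modes have total amplitude at most $CL$. Those among them with $a_k>M^{-\eta}$ have total amplitude at most $C\eta L$.*

(b) *$|\mathcal C|=(1-o(1))M$. Uniformly in $i$, the weak modes containing $i$ and another node outside $\mathcal C$ have total amplitude $o(L)$.*

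(c) *All amplitudes are at most $M\sqrt L$. The total amplitude is $(\kappa+o(1))ML$ for pair drivers, $(\frac12+o(1))ML$ for triple drivers, and $o(ML)$ for the other non-weak modes.*

(d) *Every interval of length $\Lambda/M$ contains at most $4\Lambda$ frequencies.*

*Proof.* Part (d) is Chernoff's bound applied to a grid of intervals.

Fix the sign of $k$ and condition on all frequencies except one belonging to $k$. Then $k\cdot\omega$ has density at most $1$, so

$$\mathbb E\big[a_k1_{a<a_k\le a'}\big]\le2c_k\log(a'/a),\qquad \mathbb P(a_k>a)\le2c_k/a.\tag{D1}$$

Put $\hat a_k=a_k1_{a_k\le1/\Lambda}$ and $\chi_k=\min(1,a_k/\sqrt L)\,1_{a_k>1/\Lambda}$. As $a_k\ge c_k/2$, the same conditioning gives

$$\mathbb E\hat a_k\le CLc_k,\qquad \mathbb E\chi_k\le\epsilon_Mc_k,\qquad \epsilon_M=C\log L/\sqrt L .$$

We also have $\sum_{k\ni i}c_k\le C$ and $1_{j\notin\mathcal C}\le\sum_{k\ni j}\chi_k$. Markov's inequality gives the first claim of (b).

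For bounds uniform in $i$, we use the moment argument of Ref. [10]. Let $Y$ be a sum of nonnegative terms, each depending on at most five frequencies, and let $\ell=\lceil L\rceil$. Suppose that $\mathbb E[Y\mid\omega_S]\le\mu$ for every set $S\ni i$ with $|S|\le5\ell+1$. Expanding one factor at a time gives $\mathbb EY^\ell\le\mu^\ell$. Hence $\mathbb P(Y>e^2\mu)\le M^{-2}$, which allows a union bound over $i$.

This proves (a): the modes inside $S$ contribute at most $CL^2/\Lambda$, and (D1) applies to the others.

For (b), take

$$Y=\sum_{k\ni i}\ \sum_{j\in k,\,j\ne i}\ \sum_{k'\ni j}\hat a_k\chi_{k'} .$$

The sum of $\mathbb E[\chi_{k'}\mid\omega_S]$ over all $k'$ meeting $S$ is at most $CL^3$. The terms of $\mathbb E[Y\mid\omega_S]$ fall into four classes.

1. The mode $k'$ has a node outside $S\cup k$. Integrating that node first gives a total of at most $C\epsilon_ML$.
2. We have $k'\subset S\cup k$, and $k$ has a node $l\notin S\cup k'$. Then $k$ is a triple on $\{i,j,l\}$ and $k'$ meets $S$. Integrating $\omega_l$ first gives at most $CL^4/M$.
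3. We have $k\setminus S=k'\setminus S$, and $k'$ meets $S$. There are at most $CL^2$ choices of $k$ for each $k'$, which gives at most $CL^5/\Lambda$.
4. The mode $k'$ is a pair $\{j,l\}$ disjoint from $S$, and $k$ is a triple on $\{i,j,l\}$. The forms $k\cdot\omega$ and $k'\cdot\omega$ are linearly independent in $(\omega_j,\omega_l)$, so their joint density is bounded. This gives at most $CL/M$.

The total is $o(L)$, which proves (b).

For (c), (D1) gives $\mathbb P(\max a_k>M\sqrt L)\le C/\sqrt L$. It also shows that the modes with $1/\Lambda<a_k<\Lambda$ have expected total amplitude $O(M\log L)$.

Let $X_k=a_k1_{\Lambda\le a_k\le M\sqrt L}$. The densities of $\omega_i-\omega_j$ and $\omega_j+\omega_l-2\omega_i$ are continuous, with values $1$ and $\frac12$ at zero. There are about $M^2/2$ pair modes and $M^3/2$ triple modes. The two sums of the $X_k$ therefore have means $(\kappa+o(1))ML$ and $(\frac12+o(1))ML$.

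In their variances, overlapping modes with different node sets contribute $O(ML^2)$ by (D1). Modes with the same node set contribute $O(M^2L^{3/2})$. Both are $o(M^2L^2)$, so Chebyshev's inequality applies.

Finally, the contribution of non-drivers to $\sum X_k$ is at most $\sum_kX_k\sum_{k'}\chi_{k'}$, where $k'\neq k$ meets $k$. The terms with $k'\not\subset k$ have total expectation $O(\epsilon_MML)$. The others have total expectation $O(L)$, again because the joint density is bounded. ∎

## Appendix E: Cancellations among the weak modes

Independently for each node, let $s_i=1$ with probability $\min\{1,\max\{0,3\omega_i-1\}\}$, and let $s_i=-1$ otherwise. Define the reference phases by

$$d(z)=\min(z,1-z),\qquad \gamma(z)=\min\Big\{1,\frac1L\log\frac1{d(z)}\Big\},\qquad \gamma_i=\gamma(\omega_i),\qquad \theta_i^*=s_i\,y(\gamma_i).$$

An event that holds whp for frequencies and signs jointly holds, whp in the frequencies, for some choice of signs.

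We write $\langle\cdot\rangle$ for the average over $\mathcal C$. Whp, $\langle s\rangle$ and $\langle\gamma\rangle$ are $o(1)$. Set

$$p=\eta^2L,\qquad \|\xi\|_p=\langle|\xi|^p\rangle^{1/p},\qquad\text{so that}\qquad \|\xi\|_\infty\le e^{1/\eta^2}\|\xi\|_p.\tag{E1}$$

Let $\phi_1(t)=\kappa/(Mt)$ and $\phi_2(t)=1/(M^2t)$, each set to zero where its modulus exceeds $1/\Lambda$. For fixed integers $\nu,\nu'$ and a permutation $\sigma$ of $(1,1,-2)$, put

$$S_i^{(1)}=\frac1L\sum_j\phi_1(\omega_i-\omega_j)e^{\iota\nu\theta_j}-\kappa s_i\int_0^{\gamma_i}e^{\iota\nu s_iy(\gamma)}\,d\gamma,$$

$$S_i^{(2)}=\frac1L\sum_{j,l}\phi_2(\sigma_1\omega_i+\sigma_2\omega_j+\sigma_3\omega_l)\,e^{\iota(\nu\theta_j+\nu'\theta_l)},$$

with all indices distinct.

**Lemma 8.** *Whp, for every $\theta$ with $\theta_i=\theta_i^*+\xi_i$ on $\mathcal C$, both sums satisfy*

$$\|S\|_p\le C\mathcal R,\qquad \mathcal R:=\eta\|\xi\|_p+\|\xi\|_\infty^2+o(1),$$

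*where $o(1)$ is uniform in $\theta$.*

*Proof.* By Lemma 7(b), replacing the phases outside $\mathcal C$ by $\theta_j^*$ changes each $S_i$ by $o(1)$. By Lemma 7(a), the remainder after linearizing in $\xi$ is at most $C\|\xi\|_\infty^2$. It remains to prove two claims:

(i) $\max_i|S_i(\theta^*)|=o(1)$;

(ii) the following matrices have $\ell^p$ operator norm at most $C\eta L$:

$$T^{(1)}_{ij}=\phi_1(\omega_i-\omega_j),\qquad T^{(2)}_{ij}=\sum_l\phi_2(\sigma_1\omega_i+\sigma_2\omega_j+\sigma_3\omega_l)\,e^{\iota\nu'\theta_l^*}.$$

The term linear in $\xi_l$ has the same form as $T^{(2)}$, with another permutation. Row and column sums below are sums of absolute values, and a bound on both bounds every $\ell^p$ norm.

Let $g_\nu(z)=\mathbb E[e^{\iota\nu\theta_j^*}\mid\omega_j=z]$. It satisfies $|g_\nu'|\le C/d(z)$, and its extension by zero has total variation at most $C$.

*Pairs, claim (i).* Put $\delta=\kappa\Lambda/M$. Given $\omega_i$, the summands $\phi_1(\omega_i-\omega_j)e^{\iota\nu\theta_j^*}$ are independent, bounded by $1/\Lambda$, and have total variance at most $CL/\Lambda$. By Bernstein's inequality, whp their sum is, for all $i$, within $O(1)$ of $\kappa$ times

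$$\int_{|z-\omega_i|\ge\delta}\frac{g_\nu(z)}{\omega_i-z}\,dz .$$

By reflection we may assume $\omega_i\ge1/2$. Put $D=\max(1-\omega_i,\delta)$. The region $|z-\omega_i|\le2D$ contributes $O(1)$: use oddness and the bound on $g_\nu'$ up to distance $D/2$, and absolute values beyond. If $\omega_i\le2/3$, this region is everything and $L\gamma_i=O(1)$. Otherwise $s_i=1$, and the remaining region contributes

$$\int_{2/3}^{1-D}e^{\iota\nu y(\gamma(z))}\frac{dz}{1-z}+O(1)=L\int_0^{\gamma_i}e^{\iota\nu y(\gamma)}\,d\gamma+O(\log L).$$

*Pairs, claim (ii).* Let $H$ be convolution with $\mathrm{p.v.}\,1/t$. By the theorem of M. Riesz with the sharp constant [11], its norm on $L^p(\mathbb R)$ is $\pi\cot(\pi/2p)\le2p$ for $p\ge2$. Define

$$(W\xi)(z)=\frac1{M\delta}\sum_j\xi_j1_{|z-\omega_j|\le\delta/2}.$$

By Lemma 7(d) and interpolation, $W$ maps normalized $\ell^{p'}$ to $L^{p'}$ with norm at most $C$, for every $1\le p'\le\infty$. Hence $\|W^*HW\|_{p\to p}\le Cp$.

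The entries of $W^*HW$ are $M^{-1}$ times the image under $H$ of a tent function of mass one and half-width $\delta$, evaluated at $t=\omega_i-\omega_j$. They differ from $T^{(1)}_{ij}/\kappa$ by at most $C\delta/(M(\delta^2+t^2))$. This difference has bounded row and column sums by Lemma 7(d). So $\|T^{(1)}\|_{p\to p}\le Cp\le C\eta L$.

*Triples.* The terms with $|\phi_2|>M^{-\eta}$ have row and column sums at most $C\eta L$, by Lemma 7(a). Remove them, and write the remaining matrix as $T=\sum_lX_l$. Let $\bar T=\sum_l\mathbb E_lX_l$, where $\mathbb E_l$ averages over $(\omega_l,s_l)$. Integration by parts gives

$$|\bar T_{ij}|\le\frac CM\int\Big|\log\max\big(|\sigma_1\omega_i+\sigma_2\omega_j+\sigma_3z|,\,M^{\eta-2}\big)\Big|\,|dg_{\nu'}|(z).$$

By Lemma 7(d), $\bar T$ has row and column sums at most $C$.

We use the matrix Bernstein inequality [12, Theorem 6.1.1]. Let $Y_l$ be independent centered $M\times M$ matrices with spectral norms at most $b$. If $\sum\mathbb EY_lY_l^*$ and $\sum\mathbb EY_l^*Y_l$ have norms at most $\mathsf v$, then

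$$\mathbb E\Big\|\sum_lY_l\Big\|\le\sqrt{2\mathsf v\log2M}+\tfrac13b\log2M .$$

To obtain independence we use the standard decoupling by a random subset. For a uniformly random $A\subset\{1,\dots,M\}$, let $\Pi$ project onto the coordinates outside $A$. Then

$$T-\bar T=8\,\mathbb E_A\sum_{l\in A}\Pi(X_l-\mathbb E_lX_l)\Pi .$$

Condition on $A$ and on the frequencies and signs outside $A$, and suppose these frequencies satisfy Lemma 7(d). The summands are then independent. Whatever $\omega_l$ is, $\Pi X_l\Pi$ has row and column sums at most $b_0=C\Lambda M^{-\eta}$. Each entry has expected modulus at most $CL/M^2$, so we may take $b=2b_0$ and $\mathsf v=Cb_0L$. Markov's inequality gives $\|T-\bar T\|_{2\to2}\le M^{-\eta/3}$ whp.

Lemma 7(a) also gives $\|T-\bar T\|_{\infty\to\infty}\le CL$. By Riesz–Thorin interpolation,

$$\|T-\bar T\|_{p\to p}\le CL\,M^{-2\eta/(3p)}=CL\,e^{-2/(3\eta)}\le C\eta L .$$

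This proves (ii).

For (i), let $z_j=e^{\iota\nu\theta_j^*}$. The diagonal matrices $\operatorname{diag}(\Pi X_l\Pi z)$ admit the same $b$ and $\mathsf v$. The same argument gives $\|(T-\bar T)z\|_\infty\le1$ whp, and so $\max_i|S^{(2)}_i(\theta^*)|\le C\eta$. The left side does not depend on $\eta$, and the bound holds whp for every fixed $\eta$. It is therefore $o(1)$. ∎

## Appendix F: The invariant set

*Proof of Theorem 3.* We work on the events of Lemmas 7 and 8. In the time $\tau=Jt$, the controlled phases obey

$$\frac{d\theta_i}{d\tau}=\frac{h_i}{L}+d_i(\tau),\qquad |d_i|\le\frac{1+\bar K}{J}\le\frac1{J_0}\le1 .$$

This bound is all we use about the drift $d_i$, which includes the influence of the uncontrolled nodes.

*Definition of the set.* By Lemma 7(c), we can split the pair drivers into two groups carrying fractions $\lambda+o(1)$ and $1-\lambda+o(1)$ of their total amplitude. Assign the roots $x_+$ and $x_-$ to these groups, and $x_2$ to the triple drivers. Since (C1) is negative definite, each assigned equilibrium continues to a smooth zero $\Theta_k(Z)$ of $(P_{k,i})_{i\in k}$, for $Z$ in a fixed neighborhood of $Z(\beta_*)$ in $\mathbb C^2$. Up to relabeling there are only four such functions.

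We use a rotating frame, of angle $\psi$, in which $\theta_i=\theta_i^*+\xi_i$ on $\mathcal C$ with $\langle\xi\rangle=0$. All phases, and $Z$, now refer to this frame. Put

$$m=\langle s\xi\rangle,\qquad \mathcal V=\|\xi\|_p+A_0|m|,\qquad \zeta_k=(\theta_i)_{i\in k}-\Theta_k(Z).$$

Let $\mathcal U$ be the set where $\mathcal V<\mathcal V_0$ and $|\zeta_k|<1/L$ for every driver. The other phases are unrestricted. We will choose $A_0,\eta,\mathcal V_0,J_0$ in this order, independently of $M$. By (E1), a small $\mathcal V_0$ makes $\|\xi\|_\infty$ as small as we wish.

Since $\langle\xi\rangle=0$ and $\langle s\rangle,\langle\gamma\rangle=o(1)$, Taylor expansion gives

$$Z=Z(\beta_*+m)+O(\|\xi\|_\infty^2)+o(1).\tag{F1}$$

So $\mathcal U$ is well defined and open. To see that it is nonempty, set $\xi=0$, fix the unrestricted phases, place the drivers at $\Theta_k(Z)$, and recompute $Z$. By (F1), this map sends a small closed ball around $Z(\beta_*)$ into itself. Brouwer's theorem gives a point with all $\zeta_k=0$.

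*The drivers stay in place.* By (A1) and Lemma 7, $|d\psi/d\tau|\le C$. Also $|dZ/d\tau|\le C$, because $\sum_ka_k\le CML$. At a node of a driver $k$, everything in $h_i/L$ other than $a_kP_{k,i}/L$ is bounded. When $|\zeta_k|=1/L$, negative definiteness therefore gives

$$\frac{d|\zeta_k|}{d\tau}\le-c\,\frac{a_k}{L}|\zeta_k|+C\le-c\,\frac{\Lambda}{L^2}+C<0.\tag{F2}$$

*The force on the core.* For $i\in\mathcal C$ and a point in the closure of $\mathcal U$, we split $h_i/L$ according to (A1).

1. The drivers in the second sum give $F(\theta_i;\beta_*+m)+O(\mathcal R)$, by (C2), (F1) and Lemma 7(c).
2. The other non-weak modes give $o(1)$ in both sums.
3. For the weak modes in the first sum, expand $P_{k,i}$ in exponentials of the phases other than $\theta_i$. The coefficients are bounded. Lemma 8 gives $\kappa s_i\int_0^{\gamma_i}P(\theta_i,s_iy(\gamma);Z)\,d\gamma$, up to an error of $\ell^p$ norm $O(\mathcal R)$.
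4. For the weak modes in the second sum, group the modes by one of their nodes $j$. This gives an average over $j$ of sums of the kind just treated. The nodes $j\notin\mathcal C$ contribute $o(1)$, and the integrals contribute $O(\langle\gamma\rangle)=o(1)$. As $\|\cdot\|_1\le\|\cdot\|_p$, the total is $O(\mathcal R)$, uniformly in $\theta_i$.

At $Z=Z(\beta)$, $F$ is odd, and $P$ is even under a joint change of sign of its phases. Using (F1) and Lemma 6, we get

$$\frac{h_i}{L}=s_i\,G(s_i\theta_i,\beta_*+m,\gamma_i)+\text{error}=-\varrho(\gamma_i)\xi_i+s_i\mu(\gamma_i)m+\text{error},$$

where both errors have $\ell^p$ norm $O(\mathcal R)$. Here $\varrho=-\partial_\vartheta G$ and $\mu=\partial_\beta G$ are evaluated at $(y(\gamma),\beta_*,\gamma)$. They are Lipschitz in $\gamma$. Lemma 6 gives $\varrho\ge c$, and Lemma 5 gives $\varrho(0)-\mu(0)>0$.

*The core stays in place.* Averaging over $\mathcal C$ gives $d\psi/d\tau=O(\mathcal R+1/J_0)$. Averaging against $s_i$ gives

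$$\frac{dm}{d\tau}=-\big(\varrho(0)-\mu(0)\big)m+O(\mathcal R+1/J_0).$$

For the upper right derivative $D^+$, we also have

$$D^+\|\xi\|_p\le-c\|\xi\|_p+C|m|+C(\mathcal R+1/J_0).$$

Choose $A_0$ large enough to absorb the term $C|m|$. By (E1),

$$D^+\mathcal V\le-c\mathcal V+C\eta\mathcal V+Ce^{2/\eta^2}\mathcal V^2+C/J_0+o(1).\tag{F3}$$

Now choose $\eta$ small, then $\mathcal V_0$ small, then $J_0$ large. For large $M$, the right side is negative when $\mathcal V$ is near $\mathcal V_0$. Together with (F2), this rules out a first exit time from $\mathcal U$.

Finally, let $\mathcal L=\{i\in\mathcal C:\gamma_i\le L^{-1/2}\}$. Whp it has $(1-o(1))M$ elements, and $\theta_i^*=s_i\beta_*+o(1)$ on it. Taking $\cos\beta_*$ close to $r_\kappa$ in Lemma 5, and $\mathcal V_0$ small, we obtain both estimates of the theorem from (E1) and (F1). ∎

*Proof of Theorem 4.* By (A1) and Lemma 7, whp $|h_i|\le CL$ for all $i\in\mathcal C$ and all $\theta$. In the original time this means $|\dot\theta_i-\omega_i|\le\bar K+CJ$. Two locked core nodes thus satisfy $|\omega_i-\omega_j|\le2(\bar K+CJ)$.

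By the Glivenko–Cantelli theorem, every interval of that length contains at most $(2\bar K+2CJ+o(1))M$ frequencies. Only $o(M)$ nodes lie outside the core, which proves the first claim. Without control, $|\dot\theta_i-\omega_i|\le\bar K$ at every node, and the same argument applies. ∎
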